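# Sample-Dependent Priors Certify Generalization from the Observed Loss Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an information-theoretic generalization bound whose priors may depend on the training sample in an arbitrary way. Its information term is the cost of recovering a hypothesis after the worst deletions from the observed sample. Up to constants, it contains both the conditional mutual information bound and the sharp tail bound for uniformly stable algorithms.

We deduce a bound that holds for every bounded loss and for all hypotheses at once, with a complexity term read from the observed empirical risk. For smooth nonconvex losses in any dimension, every local minimum of curvature at least $\lambda$ has generalization gap $O\big(\sqrt{\log(2N)/n}+\log(2N)/(\lambda^2n)\big)$ at fixed confidence. Here $N$ counts the nondegenerate local minima of that same empirical risk. Lower bounds show that both complexity terms are optimal up to constants.

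## 1 Introduction

Information-theoretic bounds [26, 29] and algorithmic stability [7] explain generalization in different circumstances. An algorithm that selects one of a few candidates reveals little about its sample, although replacing one instance may change its output completely. A regularized convex learner is stable, although its output may reveal most of the sample. For this reason, the standard bounds based on mutual information and conditional mutual information (CMI) miss the minimax rate of stochastic convex optimization (SCO) [4, 18].

Wang and Mao [28] proposed to repair this by multiplying an information term by a stability parameter. They asked for high-probability guarantees that combine the two frameworks. They also raised the question of whether stability is needed in the information-theoretic analysis of nonconvex learning.

Nonconvex problems present both difficulties together. Near one local minimum, the learner is stable but may memorize. The choice among minima carries few bits but is unstable. It is tempting to apply a stability bound to each minimum and take a union bound. That argument is invalid, because minima appear and vanish as the sample changes, and they need not correspond to minima of the population risk. The number of minima that we observe does not count anything fixed in advance.

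We show that the conclusion of this argument is nevertheless true, up to a correction that we determine. The tool is a bound of the form

$$
\text{Generalization Gap of } w\ \lesssim\ \frac mn+\frac{\text{Information needed to recover } w \text{ after } m \text{ deletions}}{m}.
$$

Recovery proceeds in stages. As the estimate of $w$ improves, fewer instances are withheld, and each stage may use the remaining data in any way. A stable algorithm is recovered at no cost by retraining, while an unstable discrete choice costs its description length. Only subsamples of the observed sample are involved.

Our contributions are as follows.

- We introduce *deletion information* and prove that it controls the generalization gap with high probability, with no condition on how the priors depend on the data (Theorem 3.1).
- We bound the gap of any hypothesis by the entropy of its *rivals*, the points at which the training objective lies below a paraboloid centered at that hypothesis (Theorem 4.1). Only boundedness of the loss is assumed. The entropy term is optimal scale by scale (Theorem 4.2).
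- For smooth nonconvex losses, we bound the gap of every nondegenerate local minimum by the logarithm of the observed number of such minima (Theorem 5.1). The bound is dimension-free and assumes nothing about the optimizer or the shape of the population risk. It is optimal up to a constant (Theorem 5.2).

## 2 Preliminaries

**Notation.** Logarithms are natural, and $c,C$ denote positive universal constants. We assume that all suprema below are measurable and admit measurable near-maximizers.

**Generalization Error and Uniform Stability.** Let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a loss and let $S=(Z_1,\dots,Z_n)\sim\mu^n$. Write $L_\mu(w)$ and $L_S(w)$ for the population and empirical risks, and set

$$
\operatorname{gen}(w)=L_\mu(w)-L_S(w),\qquad V(w)=\min\{1,L_\mu(w)+L_S(w)\}.
$$

An algorithm with independent seed $R$ outputs $W=\mathcal A(S,R)$. Its expected generalization error is $\mathcal E_\mu(\mathcal A)=\mathbb E\operatorname{gen}(W)$.

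Throughout, $d\le1$ is a pseudometric on $\mathcal W$ with $|\ell(w,z)-\ell(u,z)|\le d(w,u)$ for all $z$. This is no restriction on the loss, because $d_\ell(w,u)=\sup_z|\ell(w,z)-\ell(u,z)|$ always qualifies. Closed balls are written $B(w,r)$. A set is *$r$-separated* if its points are at pairwise distances greater than $r$. An algorithm is *$\beta$-uniformly stable* if, for every seed, replacing one instance moves its output by at most $\beta$ in $d_\ell$.

**Supersample and Partial Samples.** As in [26], let $\widetilde Z=(\widetilde Z_i^+,\widetilde Z_i^-)_{i\le n}$ consist of $2n$ independent draws from $\mu$. An independent uniform vector $U\in\{\pm1\}^n$ selects $S=(\widetilde Z_i^{U_i})_{i\le n}$. The remaining instances form the ghost sample $\bar S$.

For $J\subseteq[n]$, the *partial sample* $s_{-J}$ is $s$ with the entries in $J$ left blank. Its empirical risk is $L_{s_{-J}}(w)=\frac1n\sum_{i\notin J}\ell(w,z_i)$.

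**Definition 2.1 (Deletion Information).** Fix a budget $m>0$ and radii $1=r_0\ge r_1\ge\dots\ge r_T\ge0$. Let $A$ be an auxiliary variable drawn from a density $p(\cdot\mid S)$ with respect to a $\sigma$-finite measure $\nu$. A *prior chain* assigns to each partial sample $\sigma$:

- a probability density $q(\cdot\mid\sigma)$ with respect to $\nu$;
- probability measures $Q_k(\cdot\mid a,\sigma,u)$ on $\mathcal W$, for $k\in[T]$, each value $a$ of $A$, and each $u\in\mathcal W$.

The *deletion information* is $\imath=\imath_0+\imath_1+\dots+\imath_T$, where

$$
\imath_0(a,s)=\max_{|J|\le m}\log\frac{p(a\mid s)}{q(a\mid s_{-J})},
$$

$$
\imath_k(a,w,s)=\max_{|J|\le mr_{k-1}}\ \sup_{u\in B(w,r_{k-1})}\log\frac1{Q_k\big(B(w,r_k)\mid a,s_{-J},u\big)}.
$$

**Remark 2.1.** The prior $Q_k$ can be viewed as a randomized retraining procedure with warm start $u$. Then $\imath_k$ is the cost of improving the accuracy from $r_{k-1}$ to $r_k$ while $mr_{k-1}$ instances are withheld. When no auxiliary variable is needed, we take $A$ constant, so that $\imath_0=0$.

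## 3 Information Bounds with Sample-Dependent Priors

**Theorem 3.1.** *Fix any budget, radii and prior chain, and let $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$ over $(S,A)$, every $w\in\mathcal W$ satisfies*

$$
|\operatorname{gen}(w)|\le 6r_T+\frac{m}{4n}V(w)+\frac8m\Big(\imath(A,w,S)+\log\frac4\delta\Big).
$$

*(b) Even if $\nu$ and the priors also depend on $\widetilde Z$, every algorithm satisfies*

$$
|\mathcal E_\mu(\mathcal A)|\le 6r_T+\frac m{4n}+\frac8m\big(\mathbb E\,\imath(A,W,S)+\log2\big).
$$

*Proof Sketch of Theorem 3.1.* Give each sign $U_i$ an independent exponential magnitude. Translate the resulting vector by a small multiple of the loss differences of $w$. If $w$ overfits, the translation increases the density by an exponential factor, so many samples must be sent to the same point.

We bound the number of such samples by decoding. An estimate of $w$ with accuracy $r$ undoes the translation well enough to determine all but $mr$ signs. These signs specify a partial sample, from which the next prior draws a better estimate. The success probabilities of this decoder sum to at most one. Appendix B gives the full proof. ∎

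To recover the CMI bound, take $A=W$, $T=1$, $r_1=0$ and $Q_1=\delta_a$, and let $q$ be the density of $W$ given $\widetilde Z$. Then $\mathbb E\,\imath=I(W;U\mid\widetilde Z)$. Optimizing $m$ in (b) gives $\sqrt{8(I(W;U\mid\widetilde Z)+\log2)/n}$, which is the bound of [26] up to constants.

The next corollary treats an arbitrary first stage followed by a stable one.

**Corollary 3.1.** *Let $W=\Phi(A,S)$, where $\Phi(a,\cdot)$ is defined on partial samples. Fix $m>0$ and any prior $q$. With probability at least $1-\delta$, the following implication holds. If $d(\Phi(A,S_{-J}),W)\le|J|/(2m)$ for all $|J|\le m$, then*

$$
|\operatorname{gen}(W)|\le\frac m{4n}V(W)+\frac8m\Big(\max_{|J|\le m}\log\frac{p(A\mid S)}{q(A\mid S_{-J})}+\log\frac4\delta\Big).
$$

For a $\beta$-uniformly stable algorithm, take $A=R$ and $q=p$, and fill the blanks with a fixed instance. The information term is then zero for $m\le1/(2\beta)$. Optimizing $m$ gives

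$$
|\operatorname{gen}(W)|\le16\beta\log\frac4\delta+\sqrt{\frac{8\log(4/\delta)}n}.
$$

This recovers the bound of Nguyen-Cung and Nguyen [24], which improves on [8, 15] and is optimal [13]. In the gradient descent example of [28, Example 1], the deletion information is therefore zero for a budget of order $\sqrt n$. The information quantities considered there remain of order one per instance.

When $\Phi(a,\cdot)=a$, Corollary 3.1 is a single-draw PAC-Bayes bound for a prior trained on all but $m$ instances. Holding out $m$ instances in the usual way [1, 23] gives a rate of $\sqrt{K/m}$ for an information cost $K$. If the cost is $K$ for the worst held-out set, the rate becomes $K/m+m/n$.

## 4 Generalization Bounds from the Empirical Landscape

We now choose the priors once, for all learning problems. Let $F_S=L_S+\Omega$, where $\Omega\ge0$ is any fixed regularizer, possibly zero.

**Definition 4.1 (Rival Entropy).** A point $u$ is an *$\varepsilon$-rival* of $w$ if

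$$
F_S(u)\le F_S(w)+\varepsilon\,d(u,w)^2.
$$

Let $P_k(w)$ be the largest size of a $2^{-k}$-separated set of rivals in the shell $2^{-k}<d(u,w)\le2^{2-k}$. The *rival entropy* of $w$ is

$$
K_{\varepsilon,T}(w)=\sum_{k=1}^T\log\big(1+kP_k(w)\big).
$$

**Theorem 4.1.** *Fix $\varepsilon>0$ and $T\ge1$. For every loss with values in $[0,1]$ and every $\mu$, with probability at least $1-\delta$, all $w\in\mathcal W$ satisfy*

$$
|\operatorname{gen}(w)|\le6\cdot2^{-T}+\frac\varepsilon{16}V(w)+\frac{32}{\varepsilon n}\Big(4K_{\varepsilon,T}(w)+\log\frac8\delta\Big).
$$

*Proof Sketch of Theorem 4.1.* Near the current estimate, list separated points greedily in order of their objective values on the partial sample. Give the $j$th point prior mass of order $j^{-2}$. At scale $r$, deleting $O(\varepsilon nr)$ instances changes differences of objective values by $O(\varepsilon r^2)$. Every point listed before the list reaches $w$ is therefore a rival on the full sample. The details are in Appendix C. ∎

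Points above the paraboloid cost nothing, however large the class is and however badly it violates uniform convergence. In particular, a hypothesis can overfit substantially only if it has many rivals on the sample actually drawn.

**Corollary 4.1.** *Fix $n\ge2$, $\lambda>0$ and an integer $N\ge1$. Put $T=\lceil\log_2n\rceil$ and $\Lambda=T\log(1+T(N-1))+\log(8/\delta)$. With probability at least $1-\delta$, the following implication holds for $\mathcal M=\arg\min F_S$. Suppose that*

1. *$F_S(u)\ge\min F_S+\lambda\,d(u,\mathcal M)^2$ for all $u$;*
2. *for every $r>0$, each $r/2$-separated subset of $\mathcal M$ within a ball of radius $5r$ has at most $N$ points.*

*Then every $w\in\mathcal M$ satisfies $|\operatorname{gen}(w)|\le C\big(\sqrt{\Lambda/n}+\Lambda/(\lambda n)\big)$.*

If the minimizer is unique, then $N=1$ and $\Lambda=\log(8/\delta)$. For convex Lipschitz losses on the unit ball, the regularizer $\Omega(w)=\|w\|^2/\sqrt n$ thus yields the minimax rate $O(1/\sqrt n)$, although uniform convergence fails there [25]. If the solution set has doubling dimension $D$, then $\log N=O(D)$. This set may depend on the sample arbitrarily, and the ambient dimension does not enter.

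The next result shows that the entropy at every scale must be paid for, with the coefficient given in Theorem 4.1.

**Theorem 4.2.** *Let $n\ge8$, $\varepsilon>0$ and $K_0=0$. Let $K_1,\dots,K_T$ be any numbers with $\log(k+1)\le K_k\le4\varepsilon n2^{-k}$. There is a finite learning problem with $\Omega=0$ in which, with probability at least $1/2$, every empirical risk minimizer $w$ satisfies*

$$
\log(1+kP_k(w))\le C(K_{k-1}+K_k)\ \text{ for all }k\le T,\qquad
\operatorname{gen}(w)\ge\frac1{64\,\varepsilon n}\sum_{k=1}^TK_k.
$$

The upper restriction on $K_k$ is natural. Beyond it, the cost of level $k$ is at least of order $2^{-k}$, and one may as well end the chain there.

## 5 Smooth Nonconvex Problems

A local minimum that is not global may have a large set of rivals. For smooth losses, a different prior chain charges only for other local minima.

In this section $\mathcal W=\mathbb R^D$, with $D$ arbitrary. We call a loss *smooth* if each $\ell(\cdot,z)$ is twice continuously differentiable, satisfies $\|\nabla\ell\|\le1$ and $\|\nabla^2\ell\|_{\rm op}\le1$, and has a Hessian that is $1$-Lipschitz in operator norm. Define

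$$
M_\lambda(f)=\{w:\nabla f(w)=0,\ \nabla^2f(w)\succeq\lambda I\}.
$$

**Theorem 5.1.** *Let the loss be smooth and fix $\lambda\in(0,1]$.*

*(a) Fix $0<m\le\lambda^2n/128$ and any randomized optimizer $\mathcal B$ defined on partial samples. With probability at least $1-\delta$, every $w\in M_\lambda(L_S)$ satisfies*

$$
|\operatorname{gen}(w)|\le\frac m{2n}+\frac8m\log\frac4{\delta\,\pi(w)},\qquad
\pi(w)=\min_{|J|\le m}\mathbb P_{\mathcal B}\big(\|\mathcal B(S_{-J})-w\|\le\lambda/16\big).
$$

*(b) With probability at least $1-\delta$, every $w\in M_\lambda(L_S)$ satisfies*

$$
|\operatorname{gen}(w)|\le C\Big(\sqrt{\frac{\Lambda_S}n}+\frac{\Lambda_S}{\lambda^2n}\Big),\qquad
\Lambda_S=\log\frac{4\,|M_{\lambda/4}(L_S)|}{\delta}.
$$

*Proof Sketch of Theorem 5.1.* A minimum of curvature $\lambda$ survives about $\lambda^2n$ deletions. The first prior pays for landing near it. Each later prior minimizes the partial empirical risk locally, at no cost. For (b), the first prior is uniform on the nondegenerate minima of the partial empirical risk, and these inject into $M_{\lambda/4}(L_S)$. See Appendix D. ∎

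Part (a) says that a nondegenerate minimum generalizes if some optimizer can find it again, with probability that is not too small, after any small deletion.

In part (b), the first term dominates when $\Lambda_S\le\lambda^4n$. The finite-class bound then holds for the observed minima as if they had been fixed before the data were drawn. By Markov's inequality, the count may also be replaced by its expectation, at an additional cost of $\log(1/\delta)$.

The second term cannot be improved, even in one dimension.

**Theorem 5.2.** *There is a universal $\lambda_0>0$ with the following property. For all $n\ge8$, $0<\lambda\le\lambda_0$ and $K\ge1$, there are a smooth loss on $\mathbb R$ and a distribution $\mu$ such that, with probability at least $1/2$:*

- *$L_S$ has at most $e^{9K}$ critical points with positive second derivative;*
- *some $w\in M_\lambda(L_S)$ has $\operatorname{gen}(w)\ge c\min\big\{1,\sqrt{K/n}+K/(\lambda^2n)\big\}$.*

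Stability and information therefore do multiply in nonconvex learning. The relevant stability parameter is $1/(\lambda^2n)$, the reciprocal of the number of deletions a minimum survives. It multiplies the total information $\Lambda_S$.

## 6 Related Works and Additional Discussions

**Stability as a Multiplier.** Corollary 3.1 of [28] states that a $\beta$-uniformly stable algorithm satisfies $|\mathcal E_\mu(\mathcal A)|\le\frac{\sqrt2\beta}n\sum_i\sqrt{I(W;Z_i)}$. This inequality does not hold in general.

Let the $Z_i$ be uniform signs, $W=\frac1n\sum_iZ_i$ and $\ell(w,z)=(1-wz)/2$. Then $\beta=1/n$ and $\mathcal E_\mu(\mathcal A)=\mathbb EW^2/2=1/(2n)$. On the other hand, $\sum_iI(W;Z_i)\le H(W)\le\log(n+1)$. The proposed bound is thus at most $\sqrt{2\log(n+1)}\,n^{-3/2}$, which is smaller than $1/(2n)$ for $n\ge27$. The example does not contradict the neighboring-hypothesis CMI bound in [28, Theorem 4.1].

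**Sample-Dependent Priors and Hypothesis Sets.** Earlier bounds control sample-dependent priors through held-out data [1, 23], differential privacy [14], or assumptions on how the prior varies across samples [6]. Foster et al. [16] and Tuci et al. [27] study hypothesis sets that satisfy a stability assumption for all neighboring samples. For sets of size $N$, the bound of [27] has order $\sqrt{\log N/n}+(\beta\log N)^{1/3}$. Our results make no such assumption, and neither rival sets nor sets of local minima satisfy one in general.

**Landscape-Based Bounds.** Shell bounds [20] and local Rademacher complexities [19] also localize using empirical risks, but they involve the whole hierarchy of level sets. Rival entropy ignores everything above one paraboloid.

The nonconvex stability analyses in [9, 17] impose global conditions on the empirical risks, such as quadratic growth or the strict-saddle property. Mei, Bai and Montanari [21] match empirical and population critical points through dimension-dependent uniform convergence. Kac–Rice methods [3, 22] bound the expected number of minima in high-dimensional Gaussian models. Theorem 5.1 instead converts the observed count into a guarantee for any distribution. Its converse reading, that overfitting forces many minima, resembles the multiple-valleys phenomenon for Gaussian fields [10].

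**Origins of the Techniques.** The closest proof is that of [24], which bounds an exponential moment by counting fixed points of a random threshold map on the cube. Their count uses a second-moment argument and uniform stability. We also count solutions of a threshold equation, but we weight them by the success probabilities of a decoder. This is what permits arbitrary priors.

Chaining of priors and information terms goes back to [2, 5]. Our lower bounds are versions of the random energy model [12]. A construction based on a maximum also appears in [13].

## 7 Concluding Remarks

Deletion information places stability and CMI in one inequality and evaluates both on the observed sample. It yields bounds with optimal complexity terms for arbitrary empirical landscapes and for nondegenerate local minima.

Three limitations remain. The complexity terms may be expensive to compute. The metric is worst-case over instances. Finally, Theorem 4.1 does not recover Dudley's integral for fixed classes of polynomial entropy. A version with an average-case metric would be a natural next step.

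## References

[1] A. Ambroladze, E. Parrado-Hernández, J. Shawe-Taylor. Tighter PAC-Bayes bounds. NeurIPS, 2006.

[2] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

[3] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

[4] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. ICML, 2024.

[5] J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. JMLR, 2007.

[6] P. Awasthi, S. Kale, S. Karp, M. Mohri. PAC-Bayes learning bounds for sample-dependent priors. NeurIPS, 2020.

[7] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[8] O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.

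[9] Z. Charles, D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. ICML, 2018.

[10] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[11] H. E. Daniels. The statistical theory of the strength of bundles of threads, I. Proc. Royal Society A, 1945.

[12] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. Physical Review B, 1981.

[13] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098.

[14] G. K. Dziugaite, D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. NeurIPS, 2018.

[15] V. Feldman, J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.

[16] D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, K. Sridharan. Hypothesis set stability and generalization. NeurIPS, 2019.

[17] A. Gonen, S. Shalev-Shwartz. Fast rates for empirical risk minimization of strict saddle problems. COLT, 2017.

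[18] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy, G. K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. ALT, 2023.

[19] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. Annals of Statistics, 2006.

[20] J. Langford, D. McAllester. Computable shell decomposition bounds. JMLR, 2004.

[21] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Annals of Statistics, 2018.

[22] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[23] J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. NeurIPS, 2019.

[24] T. Nguyen-Cung, B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

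[25] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.

[26] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[27] M. Tuci, L. Bastian, B. Dupuis, N. Navab, T. Birdal, U. Şimşekli. Stability, complexity and data-dependent worst-case generalization bounds. arXiv:2507.06775.

[28] Z. Wang, Y. Mao. Sample-conditioned hypothesis stability sharpens information-theoretic generalization bounds. NeurIPS, 2023. arXiv:2310.20102.

[29] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

## Appendix A: Some Useful Lemmas

**Lemma A.1 (Daniels [11]).** *If $F_n$ is the empirical distribution function of $n$ independent draws from a continuous distribution function $F$, then $\mathbb P(F_n(b)\le2F(b)\text{ for all }b)\ge1/2$.*

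This also follows from Doob's inequality, since $F_n(b)/F(b)$ is a reverse martingale with mean one.

Let $\varphi(\xi)=2^{-n}e^{-\|\xi\|_1}$ be the Laplace density on $\mathbb R^n$. For $x\in\{\pm1\}^n$, define

$$
G_x=\big\{\xi:\ x_i\xi_i>0\text{ for all }i,\quad\#\{i:|\xi_i|\le b\}\le2nb\text{ for all }b\ge0\big\}.
$$

**Lemma A.2.** *For all $x\in\{\pm1\}^n$ and $h\in\mathbb R^n$,*

$$
2^{-n}\exp\big(\langle h,x\rangle-2\|h\|_2^2\big)\le2\int\mathbf 1\{y+h\in G_x\}\,\varphi(y)\,dy.
$$

*Proof.* Let $E_1,\dots,E_n$ be independent standard exponential variables, and let $G$ be the event $(x_iE_i)_i\in G_x$. Since $1-e^{-b}\le b$, Lemma A.1 gives $\mathbb P(G)\ge1/2$.

Put $g_i=h_ix_i$. After the substitution $\xi=y+h$, the integral equals

$$
2^{-n}\,\mathbb E\Big[\mathbf 1_G\exp\sum_i\big(E_i-|E_i-g_i|\big)\Big]
=2^{-n}e^{\langle h,x\rangle}\,\mathbb E[\mathbf 1_Ge^{-H}],
$$

where $H=2\sum_i(g_i-E_i)_+$. The exponential density is at most one, so $\mathbb EH\le\|h\|_2^2$. Jensen's inequality conditional on $G$ gives

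$$
\mathbb E[\mathbf 1_Ge^{-H}]\ge\mathbb P(G)\,e^{-\mathbb EH/\mathbb P(G)}\ge\tfrac12e^{-2\|h\|_2^2}.\qquad∎
$$

**Lemma A.3.** *Let $f,g:\mathbb R^D\to\mathbb R$ have $1$-Lipschitz Hessians. Let $0<\lambda\le1$, and suppose that $\|\nabla(f-g)\|$ and $\|\nabla^2(f-g)\|_{\rm op}$ are everywhere at most $\eta\le\lambda^2/32$.*

*For each $w\in M_\lambda(f)$, the function $g$ has a unique minimizer $w'$ on the closed Euclidean ball of radius $\lambda/4$ about $w$. It satisfies $\|w'-w\|\le2\eta/\lambda$. The map $w\mapsto w'$ is an injection from $M_\lambda(f)$ into $M_{\lambda/2}(g)$.*

*Proof.* On that ball, $\nabla^2g\succeq(\lambda-\lambda/4-\eta)I\succeq(\lambda/2)I$, so the minimizer is unique. Optimality gives $\langle\nabla g(w'),w'-w\rangle\le0$. Since $\|\nabla g(w)\|\le\eta$,

$$
\tfrac\lambda2\|w'-w\|^2\le\langle\nabla g(w')-\nabla g(w),w'-w\rangle\le\eta\|w'-w\|.
$$

Hence $\|w'-w\|\le2\eta/\lambda\le\lambda/16$. The minimizer is therefore interior and belongs to $M_{\lambda/2}(g)$.

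If $w_1'=w_2'$, then $\|w_1-w_2\|\le\lambda/8$. Both points are critical for $f$, which is strictly convex within distance $\lambda/4$ of $w_1$. Thus $w_1=w_2$. ∎

**Lemma A.4.** *Let $n\ge8$, $0<\theta\le1/8$ and $\alpha\ge1$. There is an integer $M$ such that independent averages $\bar z_1,\dots,\bar z_M$, each of $n$ independent uniform signs, satisfy $\mathbb P(\max_j\bar z_j<\theta)\le e^{-\alpha}$ and, for every $\tau>0$,*

$$
\mathbb E\,\#\{j:\bar z_j\ge\theta-\tau\}\le36\alpha\exp\big(3n\theta\min\{\theta,\tau\}\big).
$$

*Proof.* Let $\psi(b)=\mathbb P(\bar z_1\ge b)$ and $M=\lceil\alpha/\psi(\theta)\rceil$. Then $(1-\psi(\theta))^M\le e^{-\alpha}$ and $M\psi(\theta)\le2\alpha$.

First let $\tau\le\theta$. The mass function $\rho$ of $n\bar z_1$ satisfies $\rho(s)/\rho(s+2)=(n+s+2)/(n-s)$ at attainable values $s<n$. Let $g$ be the even integer in $[\tau n,\tau n+2)$, and put $\zeta=2\theta+2/n\le1/2$.

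For attainable $s\in[(\theta-\tau)n,\theta n)$, we have $\theta n\le s+g\le\zeta n$. Using $(1+\zeta)/(1-\zeta)\le e^{3\zeta}$,

$$
\frac{\rho(s)}{\rho(s+g)}\le e^{3\zeta g/2}\le e^{3(\theta+1/n)(\tau n+2)}\le e^{3n\theta\tau+2}.
$$

Summing over $s$ gives $\psi(\theta-\tau)\le9e^{3n\theta\tau}\psi(\theta)$, which proves the claim for $\tau\le\theta$.

At $\tau=\theta$, the same inequality and $\psi(0)\ge1/2$ give $M\le36\alpha e^{3n\theta^2}$. This proves the claim for $\tau>\theta$. ∎

## Appendix B: Omitted Proofs in Section 3

Put $t=m/(8n)$. Given the supersample, define $v(w)\in[-1,1]^n$ by $v(w)_i=\ell(w,\widetilde Z_i^-)-\ell(w,\widetilde Z_i^+)$. Then

$$
\langle v(w),U\rangle=n\big(L_{\bar S}(w)-L_S(w)\big),\qquad\|v(w)-v(u)\|_\infty\le2d(w,u).
$$

**Lemma B.1.** *For every value of the supersample,*

$$
\mathbb E\Big[\sup_w\exp\big(t\langle v(w),U\rangle-2t^2\|v(w)\|_2^2-\imath(A,w,S)\big)\ \Big|\ \widetilde Z\Big]\le2^{1+mr_T}.
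$$

*Proof.* Fix the supersample, and let $s^x$ be the sample selected by $x\in\{\pm1\}^n$. It suffices to bound the expectation with the supremum replaced by an arbitrary measurable choice $w=w(a,x)$. Write

$$
\underline q(a,x)=\min_{|J|\le m}q(a\mid s^x_{-J}),\qquad
\omega(a,x)=\exp\Big(-\sum_{k=1}^T\imath_k(a,w(a,x),s^x)\Big).
$$

Where $p(a\mid s^x)>0$, we have $p(a\mid s^x)e^{-\imath_0(a,s^x)}=\underline q(a,x)$.

Call $x$ *compatible* with $(y,a)$ if $y+tv(w(a,x))\in G_x$. By Lemma A.2 and Tonelli's theorem, the expectation is at most

$$
2\iint\sum_{x\text{ compatible with }(y,a)}\underline q(a,x)\,\omega(a,x)\ \nu(da)\,\varphi(y)\,dy.\tag{1}
$$

*The decoder.* Fix one point $u_0\in\mathcal W$. Given $(y,a)$, generate $u_1,\dots,u_T$ as follows. From $u_k$, form

$$
\xi^k=y+tv(u_k),\qquad J_k=\{i:|\xi_i^k|\le2tr_k\}.
$$

Let $\sigma_k$ be the partial sample that is blank on $J_k$ and, for $i\notin J_k$, contains the supersample entry selected by the sign of $\xi^k_i$. For $k<T$, draw $u_{k+1}\sim Q_{k+1}(\cdot\mid a,\sigma_k,u_k)$. Finally, output a vector $\hat x$ that has the signs of $\xi^T$ outside $J_T$ and independent uniform signs on $J_T$.

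The law of $\hat x$ depends only on $(y,a)$. The first partial sample $\sigma_0=\sigma_0(y)$ depends only on $y$.

*Its success probability.* Let $x$ be compatible with $(y,a)$. Put $w=w(a,x)$ and $\xi=y+tv(w)\in G_x$. Suppose that $d(u_k,w)\le r_k$. Then $\|\xi-\xi^k\|_\infty\le2tr_k$. Outside $J_k$, the signs of $\xi^k$ therefore agree with $x$. Inside $J_k$, we have $|\xi_i|\le4tr_k$. The definition of $G_x$ now gives

$$
\sigma_k=s^x_{-J_k},\qquad|J_k|\le8tnr_k=mr_k.\tag{2}
$$

The condition $d(u_0,w)\le r_0=1$ always holds. By (2) with $k=0$,

$$
\underline q(a,x)\le q(a\mid\sigma_0(y)).\tag{3}
$$

For $k<T$, condition on any history with $d(u_k,w)\le r_k$. By (2) and Definition 2.1, the event $d(u_{k+1},w)\le r_{k+1}$ has probability at least $e^{-\imath_{k+1}(a,w,s^x)}$. All $T$ steps thus succeed with probability at least $\omega(a,x)$. When they do, (2) shows that at most $mr_T$ signs remain to be guessed. Hence

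$$
\omega(a,x)\le2^{mr_T}\,\mathbb P(\hat x=x).\tag{4}
$$

The events $\{\hat x=x\}$ are disjoint. By (3) and (4), the sum in (1) is at most $2^{mr_T}q(a\mid\sigma_0(y))$. Integrating over $a$ and then over $y$ finishes the proof. ∎

### B.1 Proof of Theorem 3.1

(a) Given $(S,A)$, the ghost sample has law $\mu^n$, and $\imath(A,w,S)$ does not depend on it. For $b,b'\in[0,1]$ we have $(b-b')^2\le\min\{1,b+b'\}$. Thus $\mathbb E_{\bar S}\|v(w)\|_2^2\le nV(w)$. Jensen's inequality over $\bar S$, followed by Lemma B.1, gives

$$
\mathbb E\sup_w\exp\Big(\frac m8\operatorname{gen}(w)-\frac{m^2}{32n}V(w)-\imath(A,w,S)\Big)\le2^{1+mr_T}.
$$

Now apply Lemma B.1 to the loss $1-\ell$, with the same metric and priors. This replaces $v$ by $-v$ and preserves its norm. The display therefore also holds with $-\operatorname{gen}$ in place of $\operatorname{gen}$.

Apply Markov's inequality at level $\delta/2$ to each version and divide by $m/8$. Since $8\log2<6$, part (a) follows.

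(b) Lemma B.1 is conditional on $\widetilde Z$, so it allows $\nu$ and the priors to depend on $\widetilde Z$. Evaluate the supremum at $W$, use $\|v(W)\|_2^2\le n$, and apply Jensen's inequality. For both signs this yields

$$
\pm\frac m8\,\mathcal E_\mu(\mathcal A)\le\frac{m^2}{32n}+\mathbb E\,\imath(A,W,S)+(1+mr_T)\log2.\qquad∎
$$

### B.2 Proof of Corollary 3.1

Take $r_k=2^{-k}$, and let $Q_k(\cdot\mid a,\sigma,u)$ be the point mass at $\Phi(a,\sigma)$. Under the stated hypothesis, $|J|\le mr_{k-1}$ implies $d(\Phi(A,S_{-J}),W)\le r_k$. Thus $\imath_k(A,W,S)=0$ for all $k\ge1$.

Theorem 3.1(a) gives the claim with an extra term $6\cdot2^{-T}$. The events on which this weaker claim fails increase with $T$, and each has probability at most $\delta$. Their union is the event on which the corollary fails. ∎

## Appendix C: Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

Take $A$ constant, $r_k=2^{-k}$ and $m=\varepsilon n/4$.

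*The priors.* Given $k$, a partial sample $\sigma$ and a center $u$, construct a list $u^1,u^2,\dots$ as follows. A point of $B(u,2^{1-k})$ is *available* if its distance from every previously listed point exceeds $2^{-k}$. At each step, list an available point whose value of $F_\sigma=L_\sigma+\Omega$ is within $\frac\varepsilon24^{-k}$ of the infimum over available points.

Let $Q_k(\cdot\mid\sigma,u)$ give $u^j$ the mass

$$
\pi_k(1)=1-\frac1{(k+1)^2},\qquad\pi_k(j)=\frac1{(k+1)^2\,j(j-1)}\quad(j\ge2).
$$

These masses decrease in $j$ and sum to one. If the list ends, the remaining mass goes to $u$.

*Their cost.* Fix $w$ with $P_k=P_k(w)$ finite for all $k\le T$, since otherwise there is nothing to prove. Let $u\in B(w,2^{1-k})$ and $\sigma=S_{-J}$ with $|J|\le m2^{1-k}$.

Until the list enters $B(w,2^{-k})$, the point $w$ is available, so the list continues. Each point $u^j$ listed before that time satisfies

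$$
2^{-k}<d(u^j,w)\le2^{2-k},\qquad F_\sigma(u^j)\le F_\sigma(w)+\tfrac\varepsilon24^{-k}.
$$

Restoring the deleted instances gives

$$
F_S(u^j)-F_S(w)\le\frac\varepsilon24^{-k}+\frac{|J|}nd(u^j,w)
\le\frac\varepsilon24^{-k}+\frac\varepsilon22^{-k}d(u^j,w)\le\varepsilon\,d(u^j,w)^2.
$$

These points form a $2^{-k}$-separated set of rivals in the $k$th shell, so there are at most $P_k$ of them. Consequently,

$$
Q_k\big(B(w,2^{-k})\mid\sigma,u\big)\ge\pi_k(P_k+1).
$$

The levels with $P_k=0$ contribute at most $\log2$ in total, because $\prod_{k\ge1}(1-(k+1)^{-2})=1/2$. A level with $P_k\ge1$ contributes at most

$$
\log\big((k+1)^2P_k(P_k+1)\big)\le4\log(1+kP_k).
$$

Hence $\imath\le\log2+4K_{\varepsilon,T}(w)$, and Theorem 3.1(a) gives the result. ∎

### C.2 Proof of Corollary 4.1

Take $\varepsilon=\min\{\lambda/400,\sqrt{\Lambda/n}\}$. Let $w\in\mathcal M$ and $r=2^{-k}$. A rival $u$ in the $k$th shell satisfies $\lambda\,d(u,\mathcal M)^2\le16\varepsilon r^2$, so $d(u,\mathcal M)\le r/5$.

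Move each member of an $r$-separated set of such rivals to a point of $\mathcal M$ within distance $r/4$. The resulting points, together with $w$, are $r/2$-separated and lie in $B(w,5r)$. Therefore $P_k(w)\le N-1$. Theorem 4.1 now gives

$$
|\operatorname{gen}(w)|\le\frac6n+\frac\varepsilon{16}+\frac{128\Lambda}{\varepsilon n}\le C\Big(\sqrt{\frac\Lambda n}+\frac\Lambda{\lambda n}\Big).\qquad∎
$$

### C.3 Proof of Theorem 4.2

*Construction.* Put $\tau_k=32\varepsilon2^{-k}$ and $\theta_k=K_k/(n\tau_k)\le1/8$. Let $M_k$ be given by Lemma A.4 with $\theta=\theta_k$ and $\alpha=k+2$. An instance consists of independent uniform signs $z_{k,j}$, for $k\le T$ and $j\le M_k$. Set

$$
\mathcal W=\prod_{k=1}^T[M_k],\qquad\ell(w,z)=\frac12-\sum_{k=1}^T2^{-k-1}z_{k,w_k}.
$$

Let $d(w,u)=2^{1-k}$ when $w$ and $u$ first differ at coordinate $k$. The loss lies in $[0,1]$ and is $1$-Lipschitz for $d$.

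Write $\bar z_{k,j}$ for the sample means. Let $N_k=\#\{j:\bar z_{k,j}\ge\theta_k-\tau_k\}$ and $N_0=1$. By Lemma A.4 and Markov's inequality, the bounds

$$
\max_j\bar z_{k,j}\ge\theta_k,\qquad N_k\le144\,k(k+1)(k+2)\,e^{3K_k}
$$

hold for all $k\le T$, except with probability at most $\sum_k\big(e^{-k-2}+\frac1{4k(k+1)}\big)<1/2$. Assume that they hold.

*The gap.* An empirical risk minimizer $w$ maximizes $\bar z_{k,w_k}$ at every level. Hence

$$
\operatorname{gen}(w)\ge\sum_k2^{-k-1}\theta_k=\frac1{64\varepsilon n}\sum_kK_k.
$$

*The rivals.* A rival $u$ in the $k$th shell agrees with $w$ before coordinate $k-1$, and

$$
\sum_l2^{-l-1}(\bar z_{l,w_l}-\bar z_{l,u_l})\le16\varepsilon4^{-k}.
$$

Every summand is nonnegative, so $\bar z_{l,u_l}\ge\theta_l-\tau_l$ for all $l\le k$. Two points at distance greater than $2^{-k}$ differ within their first $k$ coordinates. It follows that $P_k(w)\le N_{k-1}N_k$. Since $K_l\ge\log(l+1)$ for all $l$,

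$$
\log(1+kP_k(w))\le\log(k+1)+\log N_{k-1}+\log N_k\le C(K_{k-1}+K_k).\qquad∎
$$

## Appendix D: Omitted Proofs in Section 5

### D.1 Proof of Theorem 5.1

Use $d(w,u)=\min\{1,\|w-u\|\}$. The functions $L_S$ and $L_{S_{-J}}$ have $1$-Lipschitz Hessians. Their gradients and their Hessians differ by at most $|J|/n$.

(a) Put $\theta=2m/(\lambda n)\le\lambda/64$. Take $T=3$ and $r_k=(\lambda/16)\theta^{k-1}$ for $k=1,2,3$. Let $Q_1(\cdot\mid\sigma,u)$ be the law of $\mathcal B(\sigma)$, so that $\imath_1=\log(1/\pi(w))$. For $k=2,3$, let $Q_k(\cdot\mid\sigma,u)$ be the point mass at a minimizer of $L_\sigma$ over $B(u,\lambda/8)$.

Let $w\in M_\lambda(L_S)$, $k\in\{2,3\}$, $u\in B(w,r_{k-1})$ and $|J|\le mr_{k-1}$. By Lemma A.3, the unique minimizer $w'$ of $L_{S_{-J}}$ on $B(w,\lambda/4)$ satisfies

$$
\|w'-w\|\le\frac{2|J|}{\lambda n}\le\theta r_{k-1}=r_k.
$$

Moreover, $w'\in B(u,\lambda/8)\subseteq B(w,\lambda/4)$. The prior $Q_k$ therefore selects $w'$, and $\imath_k=0$.

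Finally, $r_3=\theta m/(8n)\le m/(512n)$, so $6r_3+m/(4n)\le m/(2n)$. Theorem 3.1(a) proves (a).

(b) Let $\mathcal B(\sigma)$ be uniform on $M_{\lambda/2}(L_\sigma)$ when this set is finite and nonempty, and arbitrary otherwise. We need only consider samples for which $M_{\lambda/4}(L_S)$ is finite.

Let $w\in M_\lambda(L_S)$ and $|J|\le m\le\lambda^2n/128$. Lemma A.3, applied from $L_S$ to $L_{S_{-J}}$, gives a point of $M_{\lambda/2}(L_{S_{-J}})$ within distance $\lambda/64$ of $w$. Applied in the opposite direction with curvature $\lambda/2$, it gives

$$
|M_{\lambda/2}(L_{S_{-J}})|\le|M_{\lambda/4}(L_S)|.
$$

Hence $\pi(w)\ge1/|M_{\lambda/4}(L_S)|$.

Apply (a) for every integer $j\ge1$, with budget $m_j=\min\{\sqrt{nj},\lambda^2n/128\}$ and failure probability $2^{-j}\delta$. All these bounds hold together with probability at least $1-\delta$. On that event choose $j=\lceil\Lambda_S\rceil\le2\Lambda_S$. Since $\Lambda_S+j\log2\le2j$,

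$$
|\operatorname{gen}(w)|\le\frac{m_j}{2n}+\frac{16j}{m_j}\le17\sqrt{\frac jn}+\frac{2048\,j}{\lambda^2n}.\qquad∎
$$

### D.2 Proof of Theorem 5.2

*Construction.* Fix $C^\infty$ functions $f,g$ on $\mathbb R$ and a constant $\gamma\in(0,1/4]$ with these properties:

- The function $f$ vanishes outside $(-4,4)$. Its derivative equals $x^2$ on $[-2,2]$, is positive on $(-4,3)\setminus\{0\}$, and is negative on $(3,4)$.
- The function $g$ vanishes outside $(-2,2)$, equals $\gamma(2+x)$ on $[-1,1]$, and satisfies $|g'|\le1/4$.

Choose a universal $\kappa>0$ such that, for every $|y|\le2$, the function $\kappa(f-yg)$ and its first three derivatives are bounded by $1/2$. Put

$$
\lambda_0=2\kappa\sqrt\gamma,\qquad\tau=\frac{\lambda^2}{\lambda_0^2}\le1,\qquad
\theta=\min\Big\{\frac18,\ \max\Big\{\sqrt{\frac Kn},\frac K{\tau n}\Big\}\Big\}.
$$

Then $n\theta\min\{\theta,\tau\}\le K$. Take $M$ from Lemma A.4 with $\alpha=2$, let $\mu$ be uniform on $\{\pm1\}^M$, and define

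$$
\ell(w,z)=\frac12+\kappa\sum_{j=1}^M\big[f(w-10j)-(z_j-\theta+\tau)\,g(w-10j)\big].
$$

The summands have disjoint supports, so the loss is smooth and takes values in $[0,1]$.

*The critical points.* Put $y_j=\bar z_j-\theta+\tau\in[-2,2]$. In the coordinate $x=w-10j$, for $|x|\le5$, we have $L_S'=\kappa(f'-y_jg')$.

- For $|x|\ge2$, this equals $\kappa f'$, and every critical point has nonpositive second derivative.
- For $1\le|x|\le2$, it is at least $\kappa/2$, so there are no critical points.
- For $|x|\le1$, it equals $\kappa(x^2-\gamma y_j)$.

Outside these intervals $L_S$ is constant. The $j$th interval thus contains a critical point with positive second derivative exactly when $y_j>0$. That point is unique, lies at $x=\sqrt{\gamma y_j}$, and has second derivative $2\kappa\sqrt{\gamma y_j}$.

*The count and the gap.* By Lemma A.4 and Markov's inequality, the following both hold with probability at least $1-\frac14-e^{-2}>\frac12$:

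- at most $288e^{3K}\le e^{9K}$ indices have $y_j>0$;
- some index has $\bar z_j\ge\theta$.

For the latter index, $y_j\ge\tau$. Its local minimum $w$ therefore has curvature at least $2\kappa\sqrt{\gamma\tau}=\lambda$, and

$$
\operatorname{gen}(w)=\kappa\,\bar z_j\,g\big(\sqrt{\gamma y_j}\big)\ge2\kappa\gamma\theta\ge c\min\Big\{1,\sqrt{\frac Kn}+\frac K{\lambda^2n}\Big\}.\qquad∎
$$
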